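\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumerate,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\W}{\mathbb W}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Y}{\mathbb Y}
\newcommand{\B}{\mathbb B}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\II}{\mathcal I}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\PP}{\mathcal P}
\newcommand{\One}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{Plug-and-Play Decentralized Model Predictive Control:\\ Exact Design Margins and the Cost of Retuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
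\maketitle

\begin{abstract}
We consider a linear system made of coupled subsystems with polytopic state and input constraints, to be stabilized by decentralized Model Predictive Control (MPC). The plug-and-play design of Riverso, Farina and Ferrari-Trecate requires each subsystem to withstand the entire constraint sets of its neighbors. We assume only that a centralized designer could find one tube per subsystem, mutually compatible with a margin. For every coupling graph and every pattern of model information, a linear program gives the exact margin at which a local design can always match the decay factor and the prescribed initial states of the centralized one. Below this margin, for decay factors close to one and subsystems of unrestricted order, every deterministic local design violates the constraints on some plant. We then let neighbors negotiate tubes mixed from libraries of size $L$. On any graph, a plant having such tubes with relative slack $\delta$ can be assembled with at most $2\delta^{-2}\ln(2L/\delta)$ one-hop updates per subsystem on average. For bounded degree and unrestricted subsystem order, the exponent of $\delta$ in the number of retunings is optimal among deterministic online schemes, including centralized ones.
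\end{abstract}

\section{Introduction}

Large plants are often operated with one regulator per subsystem, and MPC is a natural choice for these regulators when states and inputs are constrained. Even if the regulators run independently, their design may require a model of the whole plant and may have to be repeated whenever the plant changes.

Riverso, Farina and Ferrari-Trecate \cite{RFF13} proposed a Plug-and-Play (P\&P) design of decentralized MPC (DeMPC) that avoids both drawbacks. Their main result \cite[Theorem 2]{RFF13} derives collective stability and nonempty tightened constraints from local small-gain inequalities $\alpha_i<1$ and local input conditions $\beta_i<1$. In \cite{RFF14} they replaced these inequalities with the existence of local Robust Control Invariant (RCI) sets. The link between admissible local tubes and collective stability is also studied in \cite{HBT}. In all these tests a subsystem must reject every coupling signal that its neighbors can produce within their constraints. Recent P\&P schemes address other settings, such as contracts exchanged online \cite{BSZC} and network gain bounds \cite{SMF}.

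Conservatism is reduced if the sets are chosen jointly, so that each subsystem has to withstand only the sets assigned to its neighbors \cite{RKF,NO,TM,GSB}. In particular, Ghasemi, Sadraddini and Belta \cite{GSB} exploit the convexity of this problem and solve it by compositional iterations. These methods treat the design as a problem for the whole network. To our knowledge, they do not determine how much model information is needed to match a joint design, or how many controllers must be retuned as the plant grows.

In this paper we answer both questions.
\begin{enumerate}[(i)]
\item We introduce a margin $(a,\delta)$ for a family of tubes. The tests of \cite{RFF13,RFF14} imply margin $(0,1)$, while joint design asks for margin $(1,0)$. Given a graph and the models available to each designer, a local design works for all plants with margin $(a,\delta)$ and all decay factors if and only if $\delta\ge\delta^*(a)$, where $\delta^*(a)$ is the value of a linear program (Theorem~\ref{thm:main}). Necessity holds for arbitrary deterministic controllers.
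\item If tubes are mixed from finite libraries and neighbors may negotiate, any positive slack suffices, on every graph. For a growing plant, the average number of updates per plug-in is bounded independently of its size and topology. When subsystems also leave, we bound the updates in terms of the retunings made by a designer who knows the future (Theorem~\ref{thm:neg}). The exponent of the slack is optimal (Theorem~\ref{thm:low}).
\end{enumerate}
The benchmark is a centralized choice of one convex tube per subsystem, not an arbitrary controller. Our designs use more information than those of \cite{RFF13,RFF14} and can retune subsystems other than the successors of a new one. The lower bounds show that both features are unavoidable. These bounds use decay factors close to one and, except for Theorem~\ref{thm:low}-(ii), subsystems of large order.

Several tools are borrowed. Averaging the solutions of overlapping subproblems, and obstructions of large girth, are known from local algorithms for linear programs \cite{KMW,FKMS}. For $a=1$ our weights are a variant of those in Yu's Property A \cite{Yu,BN}, and for $a>1$ they obey the inequality of approximate differential privacy \cite{DKMMN}. Design with limited model information was studied for unconstrained quadratic costs in \cite{FLJ}. The negotiation uses multiplicative updates \cite{Lit} with the projection of \cite{HW}; entropic projections are used in \cite{BBLS} to limit the changes in solutions of evolving linear programs.

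Section~\ref{sec:mpc} defines the controllers. Section~\ref{sec:main} treats their local synthesis and Section~\ref{sec:pnp} treats P\&P operations. Sections~\ref{sec:comp}--\ref{sec:concl} contain computational remarks, an example and conclusions. Proofs are in the appendices.

\textbf{Notation.} We write $a:b=\{a,\ldots,b\}$, $t_+=\max\{t,0\}$ and $\sigma_r(a)=1+a+\dots+a^r$. The symbols $\oplus$ and $\ominus$ are the Minkowski sum and the Pontryagin difference, $\B_p$ is the closed unit ball of the $p$-norm and $\One$ is a vector of ones. The support function of $\Z$ is $h_\Z(c)=\max_{z\in\Z}c^Tz$. For probability vectors $p,q$ on a finite set and $a\ge0$, we put
\begin{equation}\label{eq:div}
d_a(p,q)=\sum_s\big(p(s)-aq(s)\big)_+=\max_{\EE}\big(p(\EE)-aq(\EE)\big),
\end{equation}
where $\EE$ ranges over all subsets, and $\KL(p\|q)=\sum_sp(s)\ln(p(s)/q(s))$.

\section{Decentralized MPC based on compatible tubes}\label{sec:mpc}

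The plant consists of the subsystems
\begin{equation}\label{eq:sys}
\Sigma_i:\quad x_i^+=A_{ii}x_i+B_iu_i+\sum_{j\in\NN_i}A_{ij}x_j,\qquad i\in\MM=1:M,
\end{equation}
with $x_i\in\mathbb R^{n_i}$ and $i\notin\NN_i$. The coupling graph $G$ has an arc $j\to i$ for each $j\in\NN_i$.

\begin{assum}\label{ass:sets}
The constraints are $x_i\in\X_i$ and $u_i\in\U_i$, where $\X_i$ and $\U_i$ are polytopes with the origin in their interior. A set $\X_i^0\subseteq\X_i$ of initial states is prescribed for each $i$.
\end{assum}

The choice $\X_i^0=\{0\}$ is allowed. We set $\X^0=\prod_i\X_i^0$ and $\W_i=\bigoplus_{j\in\NN_i}A_{ij}\X_j$, and we fix a decay factor $\lambda\in(0,1)$.

\begin{defn}\label{def:tube}
A \emph{tube} for $\Sigma_i$ is a pair $(\Z_i,\Y_i)$ of compact convex sets such that
\[
\X_i^0\subseteq\Z_i\subseteq\X_i,\qquad 0\in\inte\Z_i,\qquad 0\in\Y_i\subseteq\lambda\Z_i,
\]
and for every $z\in\Z_i$ there is $u\in\U_i$ with $A_{ii}z+B_iu\in\Y_i$. For $a,\delta\ge0$, a family of tubes has \emph{margin} $(a,\delta)$ if, for all $i\in\MM$,
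\begin{equation}\label{eq:margin}
\Y_i\oplus\bigoplus_{j\in\NN_i}A_{ij}(a\Z_j\oplus\delta\X_j)\subseteq\lambda\Z_i .
\end{equation}
It is \emph{compatible} if it has margin $(1,0)$.
\end{defn}

For sets symmetric about the origin, compatibility is the contractive version of separable invariance \cite{NO}: each $\Z_i$ can be steered into $\lambda\Z_i$ whatever the states $x_j\in\Z_j$. Indeed, one can then take $\Y_i=\lambda\Z_i\ominus\bigoplus_jA_{ij}\Z_j$, which is nonempty, convex and symmetric, and hence contains the origin.

Given tubes $(\Z_i^\ell,\Y_i^\ell)$ for $\Sigma_i$ and a probability vector $\theta$, their \emph{mixture} is
\[
\Big(\bigoplus_\ell\theta(\ell)\Z_i^\ell,\ \bigoplus_\ell\theta(\ell)\Y_i^\ell\Big).
\]
A mixture is again a tube. The required inclusions follow from convexity, and the point $\sum_\ell\theta(\ell)z^\ell$ is steered by the same combination of the inputs that steer the points $z^\ell$.

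Let $\mu_i(x_i)=\min\{\mu\ge0:x_i\in\mu\Z_i\}$. Given a horizon $N_i\ge1$ and any continuous cost $J_i$, the controller $\mathcal C_i$ computes $\mu=\mu_i(x_i(t))$, solves the MPC-$i$ problem
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min\quad&J_i\big(\hat x(0:N_i),v(0:N_i-1)\big)\\
\text{subject to}\quad&\hat x(0)=x_i(t),\qquad \hat x(k+1)=A_{ii}\hat x(k)+B_iv(k),\\
&v(k)\in\mu\U_i,\qquad \hat x(k+1)\in\mu\Y_i,\qquad k\in0:N_i-1,
\end{aligned}
\end{equation}
and applies $u_i(t)=v(0)$. It measures $x_i$ only and does not communicate. The next theorem is a standard contractive-set argument (cf.\ \cite{Bla,RKF}), given in Appendix~\ref{app:stab} for completeness.

\begin{thm}\label{thm:stab}
Let Assumption~\ref{ass:sets} hold, let the tubes be compatible and put $V(x)=\max_i\mu_i(x_i)$. If $x(0)\in\prod_i\Z_i$, then problems \eqref{eq:mpc} are always feasible, the constraints always hold and $V(x(t))\le\lambda^tV(x(0))$. Hence the origin is exponentially stable, with a region of attraction containing $\X^0$.
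\end{thm}

We now place the earlier tests in this framework. A set $\mathbb Q$ is RCI for $\Sigma_i$ with inputs in $\mathbb V$ if for every $z\in\mathbb Q$ there is $u\in\mathbb V$ with $A_{ii}z+B_iu\in\mathbb Q\ominus\W_i$.

\begin{prop}\label{prop:old}
Let Assumption~\ref{ass:sets} hold. For every $i$, suppose that $(A_{ii},B_i)$ is stabilizable and that there are compact convex sets $\mathbb Q_i\subset\inte\X_i$ and $\mathbb V_i\subset\inte\U_i$ such that $\mathbb Q_i\supseteq\W_i$ is RCI with inputs in $\mathbb V_i$. Let $\X_i^0=\tau\mathbb C_i$, where $\tau\in(0,1)$ and $\mathbb C_i\subseteq\X_i$ is RCI with inputs in $\U_i$. Then tubes with margin $(0,1)$ exist for all $\lambda$ close enough to one.
\end{prop}

The hypotheses hold when the test of \cite[Theorem 2]{RFF13} is passed with gains $K_i$: take the closure of the minimal robust positively invariant set as $\mathbb Q_i$, and $\mathbb V_i=K_i\mathbb Q_i$. They also hold for the RCI sets constructed in \cite{RFF14}. In both cases $\mathbb C_i$ can be the feasibility region of the local MPC problem. Thus every plant accepted by these tests is covered, together with any fraction $\tau<1$ of its certified region of attraction.

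\subsubsection*{Problem $\PP$}
Find compatible tubes without using the collective model.

\section{Local synthesis of DeMPC}\label{sec:main}

The \emph{data} of $\Sigma_i$ are
\[
\DD_i=\big(A_{ii},B_i,\X_i,\U_i,\X_i^0,\{A_{ij},\X_j\}_{j\in\NN_i}\big).
\]
An \emph{information pattern} is a family of sets $\II_i\subseteq\MM$ with $i\in\II_i$. Given $G$, the pattern and $(\lambda,a,\delta)$, a \emph{local rule} assigns to each $\Sigma_i$ a deterministic causal controller as a function of $\{\DD_k\}_{k\in\II_i}$. The designs in \cite{RFF13,RFF14} use $\II_i=\{i\}$.

A \emph{cluster} is a nonempty set $S\subseteq\MM$ such that $S\subseteq\II_i$ for all $i\in S$. A \emph{weighting} assigns to each $i$ a probability vector $p_i$ on the clusters, supported on those containing $i$. Define
\begin{equation}\label{eq:star}
\delta^*(a)=\min_{p}\ \max_{i\in\MM,\ j\in\NN_i}d_a(p_j,p_i),
\end{equation}
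where the minimum is over all weightings and an empty maximum is zero. By \eqref{eq:div} this is a linear program. It does not involve the dynamics or the constraints.

To each cluster we associate a problem that depends only on $\{\DD_k\}_{k\in S}$.

\subsubsection*{Problem $\PP_S$}
Find tubes $(\Z_i^S,\Y_i^S)$, $i\in S$, that satisfy \eqref{eq:margin} for all $i\in S$, with the convention $\Z_j^S=\{0\}$ for $j\notin S$.

\begin{algorithm}[h]
\caption{Design of $\mathcal C_i$ from local models}\label{alg:one}
\textbf{Input}: $\{\DD_k\}_{k\in\II_i}$, $p_i$, $\lambda$, $a$, $\delta$.\quad \textbf{Output}: controller $\mathcal C_i$.
\begin{enumerate}[1)]
\item Solve $\PP_S$ for every $S$ with $p_i(S)>0$. All members of $S$ select the same solution, as a fixed function of $\{\DD_k\}_{k\in S}$. If a problem is infeasible, \textbf{stop}.
\item Use in \eqref{eq:mpc} the mixture $\Z_i=\bigoplus_Sp_i(S)\Z_i^S$, $\Y_i=\bigoplus_Sp_i(S)\Y_i^S$.
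\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:main}
Fix a graph $G$, an information pattern and $a,\delta\ge0$, and consider plants on $G$ verifying Assumption~\ref{ass:sets}.
\begin{enumerate}[(i)]
\item Let $\delta\ge\delta^*(a)$ and $\lambda\in(0,1)$, and take any weighting with $d_a(p_j,p_i)\le\delta$ on all arcs $j\to i$. If Algorithm~\ref{alg:one} completes for every $i$, the resulting tubes are compatible, so Theorem~\ref{thm:stab} applies.
\item If the plant has tubes with margin $(a,\delta)$, Algorithm~\ref{alg:one} completes for every $i$.
\item Let $\delta<\delta^*(a)$. For all $\lambda$ close enough to one, there is a finite family of plants on $G$, each having tubes with margin $(a,\delta)$, with the following property. Every local rule violates a constraint by time $2$ on one of these plants, from an initial state in $\X^0$. This holds even if all controllers measure the collective state.
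\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. Part (i) says that the test is safe on every plant. The tubes in part (ii) only have to exist and are never computed.

We next evaluate the threshold. Let $\dist$ be the distance in $G$ with orientations ignored, and $\mathcal B(i,r)=\{k:\dist(i,k)\le r\}$. The pattern of \emph{radius} $r$ is $\II_i=\mathcal B(i,r)$.

\begin{prop}\label{prop:val}
For the pattern of radius $r$ the following hold.
\begin{enumerate}[(i)]
\item If a directed path of $r+1$ arcs joins two vertices at distance $r+1$, then $\delta^*(a)\ge1/\sigma_r(a)$. Equality holds on a directed ring with $M\ge2r+2$.
\item If $a\ge1$, $r\ge4m$ for an integer $m\ge0$, and $|\mathcal B(i,2m)|\le D|\mathcal B(i,m)|$ for all $i$, then $\delta^*(a)\le2D/\sigma_m(\sqrt a)$. The bound is met by a weighting in which $p_i$ depends only on the graph within $\mathcal B(i,4m)$.
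\item If $G$ consists of both orientations of the edges of a $\Delta$-regular graph with girth larger than $2r+1$, then $\delta^*(a)\ge(\Delta-1-a)/\Delta$.
\end{enumerate}
\end{prop}

For $r=0$ and any graph with an arc, (i) gives $\delta^*(a)=1$ for all $a$. So, with the information used in \cite{RFF13,RFF14}, the weakest sufficient margin is $(0,1)$. By (ii), the threshold decays exponentially in the radius when $a>1$ and $D$ is bounded. By (iii), no fixed radius brings $\delta^*(1)$ below $1/3$ on all graphs of degree three. The next section gives a design that needs no condition on the graph.

\section{Plug-and-play operations and their cost}\label{sec:pnp}

A plug-in adds a subsystem together with its incoming and outgoing couplings, and an unplugging removes them. All other matrices and sets are unchanged. As in \cite{RFF13}, redesign takes place off-line.

With the weighting of Proposition~\ref{prop:val}-(ii), a plug-in changes the inputs of Algorithm~\ref{alg:one} only within distance $r+1$ of the new subsystem. It can be accepted if the conditions of Theorem~\ref{thm:main}-(i) still hold. We now describe a different procedure, in which subsystems keep a design state and update it with their neighbors.

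\subsection{Plugging in by negotiation}

\begin{assum}\label{ass:lib}
Each $\Sigma_i$ has a library of tubes $(\Z_i^\ell,\Y_i^\ell)$, $\ell\in1:L_i$, with $L_i\le L$.
\end{assum}

Libraries can be prepared in isolation, because the definition of a tube does not involve the couplings. For $\delta\in(0,1]$, a family of tubes has \emph{slack} $\delta$ if, for all $i$,
\begin{equation}\label{eq:slack}
\Y_i\oplus\delta\X_i\oplus\bigoplus_{j\in\NN_i}A_{ij}(\Z_j\oplus\delta\X_j)\subseteq\lambda\Z_i .
\end{equation}
Every family that is compatible for a decay factor smaller than $\lambda$ has positive slack.

Subsystem $\Sigma_i$ stores a vector $\theta_i$ in the set $\Theta_i$ of probability vectors on $1:L_i$ whose entries are at least $\delta/(2L_i)$. Its current tube $(\Z_i,\Y_i)$ is the mixture of its library with weights $\theta_i$. A new subsystem starts with uniform weights, and then Algorithm~\ref{alg:neg} is run.

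\begin{algorithm}[h]
\caption{Negotiation of tubes}\label{alg:neg}
While the compatibility inclusion fails for some $i$, take any such $i$ and make the following \emph{update}.
\begin{enumerate}[1)]
\item $\Sigma_i$ finds $c$ such that $h_{\Y_i}(c)+\sum_{j\in\NN_i}h_{\Z_j}(A_{ij}^Tc)>\lambda h_{\Z_i}(c)$, scaled so that $h_{\X_i}(c)+h_{\W_i}(c)=1$. It sends $A_{ij}^Tc$ to each $j\in\NN_i$.
\item The subsystems involved compute
\[
g_i(\ell)=\lambda h_{\Z_i^\ell}(c)-h_{\Y_i^\ell}(c),\qquad g_j(\ell)=-h_{\Z_j^\ell}(A_{ij}^Tc),\quad j\in\NN_i.
\]
\item Each $k\in\{i\}\cup\NN_i$ forms the probability vector $\tilde\theta_k(\ell)\propto\theta_k(\ell)e^{2\delta g_k(\ell)}$, replaces $\theta_k$ with the minimizer of $\KL(\cdot\|\tilde\theta_k)$ over $\Theta_k$, and sends the new $\Z_k$ to its successors.
\end{enumerate}
\end{algorithm}

The vector $c$ exists by separation. Each subsystem uses only its own data, its own library and messages from adjacent subsystems. An update changes at most $1+|\NN_i|$ controllers.

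\begin{thm}\label{thm:neg}
Let Assumptions~\ref{ass:sets} and~\ref{ass:lib} hold. Consider a finite sequence of plug-ins and unpluggings that starts from the empty plant and contains $P$ plug-ins. Suppose that each plant in the sequence has reference probability vectors $\theta_i^*$ whose mixtures have slack $\delta$. Let $R$ be the total number of changes of the $\theta_i^*$ between consecutive plants, counted over the subsystems present in both. Then Algorithm~\ref{alg:neg} ends after every operation with compatible tubes, and the total number of updates is at most
\begin{equation}\label{eq:count}
\frac{2}{\delta^2}\ln\Big(\frac{2L}{\delta}\Big)\,(P+R).
\end{equation}
If there are only plug-ins and the final plant has mixtures with slack $\delta$, this holds with $R=0$.
\end{thm}

The proof is in Appendix~\ref{app:neg}. The reference vectors are unknown to the algorithm. They can be those of a centralized designer who knows the whole sequence in advance.

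The proof also shows that a single run on $M$ subsystems makes at most $2\delta^{-2}\ln(2L/\delta)M$ updates if mixtures with slack $\delta$ exist. When this count is exceeded, the plug-in can be refused and the previous weights restored. This refusal rule needs a bound on $M$, and \eqref{eq:count} does not cover refused attempts.

Margins and libraries can be eliminated from the hypotheses.

\begin{cor}\label{cor}
Let Assumption~\ref{ass:sets} hold, with $\X_i\subseteq\kappa\X_i^0$ for all $i$. Suppose that the plant has compatible tubes for the decay factor $\lambda-\varepsilon$, where $0<\varepsilon<\lambda$. Then compatible tubes for $\lambda$ are obtained in each of the following cases.
\begin{enumerate}[(i)]
\item If $|\mathcal B(i,2m)|\le D|\mathcal B(i,m)|$ for all $i$ and $m$, by Algorithm~\ref{alg:one} with radius $r=4\lceil6\varepsilon^{-1}\ln(1+D\kappa)\rceil$.
\item If $\X_i=-\X_i$ and $n_i\le\bar n$ for all $i$, with $\bar n\ge2$, by Algorithm~\ref{alg:neg} with suitable libraries that do not depend on the couplings. On any graph and for any order of plug-ins, the number of updates is at most $C(\kappa/\varepsilon)^{(\bar n+3)/2}M$, where $C$ depends only on $\bar n$.
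\end{enumerate}
\end{cor}

\subsection{Unplugging}

All the summands in \eqref{eq:margin} contain the origin. Removing a subsystem therefore preserves compatibility and triggers no retuning. It can even occur during operation, since it does not increase the function $V$ of Theorem~\ref{thm:stab}.

\subsection{Unavoidable retuning}

An \emph{online scheme} is any deterministic procedure that, after each plug-in, equips the plant with deterministic causal decentralized controllers. It may know the entire plant assembled so far, but not the future subsystems. It \emph{succeeds} on a sequence if, after each plug-in, the constraints hold at all times from every initial state in $\X^0$. A \emph{retuning} is a change of the controller of an existing subsystem.

\begin{thm}\label{thm:low}
Let $m\ge1$ be an integer and $K=2^m$. For each case below and each online scheme, there is a sequence of plug-ins on a graph of degree at most four whose final plant has library mixtures with slack $\delta$ for $\lambda=1-4\delta$, and on which the scheme either does not succeed or retunes as stated.
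\begin{enumerate}[(i)]
\item For $\delta=1/(200m\sqrt K)$ and $L=2K$: the sequence has $4K-3$ plug-ins and there are at least $K^2$ retunings.
\item For $\delta=1/(100(m+1))$ and $L=2$: the subsystems have order at most $10$ and the last plug-in causes at least $2^m$ retunings.
\end{enumerate}
\end{thm}

In case (i) there are $\Omega(\delta^{-2}/\ln^2(1/\delta))$ retunings per plug-in, while Theorem~\ref{thm:neg} gives $O(\delta^{-2}\ln(1/\delta))$. So the exponent $2$ cannot be lowered. By case (ii), a single operation can cost $2^{\Omega(1/\delta)}$ retunings. A bound polynomial in $1/\delta$ is thus possible only on average.

\section{Computational aspects}\label{sec:comp}

Suppose the libraries consist of polytopes, and let $\mathcal F_i$ be the set of facet normals of $\bigoplus_\ell\Z_i^\ell$. The normal fan of this sum refines that of every mixture. Hence, for mixtures, \eqref{eq:margin} is equivalent to
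\[
h_{\Y_i}(c)+a\sum_{j\in\NN_i}h_{\Z_j}(A_{ij}^Tc)+\delta h_{\W_i}(c)\le\lambda h_{\Z_i}(c),\qquad c\in\mathcal F_i .
\]
These inequalities are linear in the mixture weights. Restricted to mixtures, $\PP_S$ is therefore a linear program, and the proof of Theorem~\ref{thm:main}-(ii) shows that it is feasible whenever the plant has mixtures with margin $(a,\delta)$. The direction in Algorithm~\ref{alg:neg} can be sought in $\mathcal F_i$, and \eqref{eq:mpc} is a quadratic program when $J_i$ is convex and quadratic. The libraries in Corollary~\ref{cor}-(ii) are very large, so that result bounds the number of updates and not their arithmetic cost.

If an operation modifies the matrices $A_{jj}$ or $B_j$ of adjacent subsystems, as for the parameter-dependent models of \cite{RFF13}, these subsystems receive new libraries and uniform weights. The proof of Theorem~\ref{thm:neg} applies with each such reset counted in $P$.

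\section{Example: a ring with strong coupling}\label{sec:ex}

Consider a directed ring with states $x_i=(\xi_i,\zeta_i)$ and dynamics
\[
\xi_i^+=\xi_i+\zeta_i+u_i,\qquad \zeta_i^+=g\,\xi_{i-1},
\]
where $g>1$, $\X_i=[-1,1]^2$ and $\U_i=[-2,2]$. No translate of $\W_i=\{0\}\times[-g,g]$ fits in $\X_i$. Hence no RCI set exists in $\X_i$, and the tests of \cite{RFF13,RFF14,HBT} fail for all controllers. Scaling each $\X_i$ by a factor $t_i>0$ does not help, because $gt_{i-1}\le t_i$ cannot hold around the ring.

Let $\X_i^0=\Z_i=[-z,z]\times[-1,1]$ with $z\in(0,1]$, and $\Y_i=\{0\}$. The input $u_i=-\xi_i-\zeta_i$ shows that these are tubes. They have margin $(a,\delta)$ if $g(az+\delta)\le\lambda$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:val}-(i), for $M\ge2r+2$ the design of radius $r$ succeeds whenever
\[
az+\frac1{\sigma_r(a)}\le\frac{\lambda}{g}.
\]
For $\lambda=1/2$ this holds with $r=1$, $a=4g$ and $z=1/(16g^2)$. Thus the data of the two adjacent subsystems suffice, however large $g$ is. For $a=1$ and $r+1>g/\lambda$ one can take $z=\lambda/g-1/(r+1)$. In comparison, no controller can respect the constraints if $|\xi_i(0)|>1/g$.

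\section{Conclusions}\label{sec:concl}

P\&P design does not require robustness to the full constraint sets of the neighbors. With a fixed information pattern, the margin that must be left in a centralized tube design is exactly $\delta^*(a)$. With negotiation over finite libraries, any positive slack suffices on any graph, and a growing plant needs a bounded average number of updates per plug-in. The exact threshold and the optimal retuning cost for subsystems of fixed order remain open.

\begin{thebibliography}{99}\small
\bibitem{RFF13} S. Riverso, M. Farina, G. Ferrari-Trecate. Plug-and-play decentralized model predictive control. arXiv:1302.0226, 2013.
\bibitem{RFF14} S. Riverso, M. Farina, G. Ferrari-Trecate. Plug-and-play model predictive control based on robust control invariant sets. \emph{Automatica} 50, 2014. arXiv:1210.6927.
\bibitem{HBT} B. Hernandez, P. Baldivieso, P. Trodden. Distributed MPC: guaranteeing global stability from locally designed tubes. arXiv:1611.00586.
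\bibitem{BSZC} S. Bodmer, D. Saccani, M. N. Zeilinger, A. Carron. Anytime plug-and-play control with contract-based distributed MPC. arXiv:2607.04215.
\bibitem{SMF} D. Saccani, L. Massai, G. Ferrari-Trecate. Distributed performance boosting through neural control for plug-and-play networks. arXiv:2610.23292.
\bibitem{RKF} S. V. Rakovi\'c, B. Kern, R. Findeisen. Practical set invariance for decentralized discrete time systems. \emph{IEEE CDC}, 2010.
\bibitem{NO} P. Nilsson, N. Ozay. Synthesis of separable controlled invariant sets for modular local control design. arXiv:1510.02990.
\bibitem{TM} P. A. Trodden, J. M. Maestre. Distributed predictive control with minimization of mutual disturbances. \emph{Automatica} 77, 2017.
\bibitem{GSB} K. Ghasemi, S. Sadraddini, C. Belta. Compositional synthesis via a convex parameterization of assume-guarantee contracts. \emph{HSCC}, 2020.
\bibitem{KMW} F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. arXiv:1011.5470.
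\bibitem{FKMS} P. Flor\'een, P. Kaski, T. Musto, J. Suomela. Approximating max-min linear programs with local algorithms. arXiv:0710.1499.
\bibitem{Yu} G. Yu. The coarse Baum--Connes conjecture for spaces which admit a uniform embedding into Hilbert space. \emph{Invent. Math.} 139, 2000.
\bibitem{BN} G. C. Bell, A. Nag\'orko. Property A and duality in linear programming. arXiv:2109.04891.
\bibitem{DKMMN} C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. \emph{EUROCRYPT}, 2006.
\bibitem{FLJ} F. Farokhi, C. Langbort, K. H. Johansson. Optimal structured static state-feedback control design with limited model information for fully-actuated systems. arXiv:1112.3839.
\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.
\bibitem{HW} M. Herbster, M. K. Warmuth. Tracking the best linear predictor. \emph{J. Mach. Learn. Res.} 1, 2001.
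\bibitem{BBLS} S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak. Chasing positive bodies. \emph{FOCS}, 2023.
\bibitem{Bla} F. Blanchini. Set invariance in control. \emph{Automatica} 35, 1999.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{Csi} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 1975.
\bibitem{Bro} E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 1976.
\end{thebibliography}

\appendix

\section{Proofs of Theorem~\ref{thm:stab} and Proposition~\ref{prop:old}}\label{app:stab}

We repeatedly use that, for a convex set $\Z$ and $s,t\ge0$, one has $s\Z\oplus t\Z=(s+t)\Z$. If also $0\in\Z$ and $s\le t$, then $s\Z\subseteq t\Z$.

\subsection{Proof of Theorem~\ref{thm:stab}}

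Let $V=V(x)\le1$ and $\mu=\mu_i(x_i)$. By scaling, each point of $\mu\Z_i$ can be steered into $\mu\Y_i\subseteq\mu\Z_i$ by an input in $\mu\U_i$. So \eqref{eq:mpc} has a nonempty compact feasible set, and the applied input is in $\U_i$. Moreover,
\[
x_i^+\in V\Big(\Y_i\oplus\bigoplus_{j\in\NN_i}A_{ij}\Z_j\Big)\subseteq\lambda V\Z_i .
\]
Hence $V(x^+)\le\lambda V(x)$, and the claims follow by induction. Exponential stability holds because $V$ lies between two positive multiples of a norm. \qed

\subsection{Proof of Proposition~\ref{prop:old}}

We omit the index $i$. Replace $\mathbb C$ with the closed convex hull of $\mathbb C\cup\mathbb Q$. This set contains $\W$, lies in $\X$, and is RCI because $\U$ is convex and compact. By stabilizability there are a gain $K$, a number $\rho\in(0,1)$ and an ellipsoid $\mathbb E$ centered at the origin with $(A+BK)\mathbb E\subseteq\rho\mathbb E$. Scale $\mathbb E$ so that $\mathbb Q\oplus\mathbb E\subseteq\X$ and $\mathbb V\oplus K\mathbb E\subseteq\U$. Put
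\begin{gather*}
\mathbb G=\tau\mathbb C\oplus(1-\tau)\mathbb Q,\qquad \mathbb E'=(1-\tau)\mathbb E,\qquad \Z=\mathbb G\oplus\mathbb E',\\
\Y=\tau(\mathbb C\ominus\W)\oplus(1-\tau)(\mathbb Q\ominus\W)\oplus\rho\mathbb E'.
\end{gather*}
Then $\tau\mathbb C\subseteq\Z\subseteq\X$, $0\in\inte\Z$ and $0\in\Y$. Steering the three summands separately takes any point of $\Z$ into $\Y$, with an input in $\tau\U\oplus(1-\tau)(\mathbb V\oplus K\mathbb E)\subseteq\U$. For $\lambda$ close to one we have $\lambda>\rho$ and $(1-\lambda)\mathbb G\subseteq(\lambda-\rho)\mathbb E'$. Therefore
\[
\Y\subseteq\Y\oplus\W\subseteq\mathbb G\oplus\rho\mathbb E'\subseteq\lambda\mathbb G\oplus\lambda\mathbb E'=\lambda\Z,
\]
which is margin $(0,1)$. \qed

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:val}}\label{app:main}

\subsection{Proof of (i) and (ii)}

Each $(\Z_i,\Y_i)$ is a mixture of tubes and hence a tube. Sums below run over the clusters that have positive weight for some subsystem. For $j\in\NN_i$, put $e(S)=(p_j(S)-ap_i(S))_+$. Then $p_j(S)\le ap_i(S)+e(S)$ and $\sum_Se(S)\le\delta$. Since $0\in\Z_j^S\subseteq\X_j$,
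\[
\Z_j=\bigoplus_Sp_j(S)\Z_j^S\subseteq\Big(\bigoplus_Sap_i(S)\Z_j^S\Big)\oplus\delta\X_j=\bigoplus_Sp_i(S)\big(a\Z_j^S\oplus\delta\X_j\big).
\]
If $p_i(S)>0$, then $i\in S$, so the solution of $\PP_S$ satisfies \eqref{eq:margin} at $i$. Hence
\[
\Y_i\oplus\bigoplus_{j\in\NN_i}A_{ij}\Z_j\subseteq\bigoplus_Sp_i(S)\Big(\Y_i^S\oplus\bigoplus_{j\in\NN_i}A_{ij}(a\Z_j^S\oplus\delta\X_j)\Big)\subseteq\bigoplus_Sp_i(S)\lambda\Z_i^S=\lambda\Z_i .
\]
This proves (i). For (ii), restrict the given tubes to $S$. Replacing $\Z_j$ with $\{0\}$ for $j\notin S$ only shrinks the left side of \eqref{eq:margin}, so $\PP_S$ is feasible. \qed

\subsection{Test plants}

We construct plants in which the first input of each controller encodes a probability vector, and the constraints force adjacent vectors to be close.

Let $\Lambda$ be a finite set of labels. For each $i$, let $\Pi_i$ be a matrix whose columns are probability vectors on $\Lambda$, and let $\Omega_i$ be their convex hull. The state of $\Sigma_i$ consists of scalars $s_i,e_i$ and of vectors $y_i$, $z_i$ and $c_{ij}$, $j\in\NN_i$, in $\mathbb R^\Lambda$. Its dynamics is
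\begin{equation}\label{eq:test}
\begin{gathered}
s_i^+=0,\qquad e_i^+=s_i-\One^Tu_i,\qquad y_i^+=\lambda\Pi_iu_i,\\
z_i^+=\lambda(s_i\One-\Pi_iu_i),\qquad c_{ij}^+=\lambda(y_j+az_i).
\end{gathered}
\end{equation}
Set $\eta=1-\lambda$, $\delta'=(1+\eta)\delta+(2a+1)\eta$ and $\mathbb D=a\B_\infty\oplus\delta'\B_1$. The constraints are
\[
u_i\in\B_1,\quad|s_i|\le1,\quad|e_i|\le\eta,\quad y_i\in(1+\eta)\B_1,\quad z_i\in(1+\eta)\B_\infty,\quad c_{ij}\in\mathbb D.
\]
The set $\X^0$ consists of the state $x^\circ$ in which all $s_i$ equal $1$ and all other components vanish. Note that $\Pi_i$ enters the data of $\Sigma_i$ only.

For $v\ge0$ let $[v]=\{y:|y(\ell)|\le v(\ell),\ \ell\in\Lambda\}$. For $v\in\Omega_i$ put $\Z^y=[v]\oplus\eta\B_1$ and $\Z^z=[\One-v]\oplus\eta\B_1$, and let $T_i(v)$ be the pair
\begin{align*}
\Z_i&=[-1,1]\times[-\eta,\eta]\times\Z^y\times\Z^z\times\mathbb D^{\NN_i},\\
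\Y_i&=\lambda\big(\{0\}\times\{0\}\times[v]\times[\One-v]\times(a\Z^z)^{\NN_i}\big).
\end{align*}
The mixture of pairs $T_i(v^k)$ with weights $\theta(k)$ is $T_i(\sum_k\theta(k)v^k)$.

\begin{lem}\label{lem:test}
\begin{enumerate}[(a)]
\item Each $T_i(v)$ is a tube. If $v\in\bigcap_i\Omega_i$, the family $\{T_i(v)\}$ has margin $(a,\delta)$.
\item Suppose that a trajectory from $x^\circ$ satisfies the constraints up to time $2$. Then there are $\pi_i\in\Omega_i$, each determined by $\Pi_i$ and $u_i(0)$, such that for all $j\in\NN_i$
\[
d_a(\pi_j,\pi_i)\le\delta_\lambda:=\lambda^{-2}\delta'+a|\Lambda|(\lambda^{-2}-1)+(1+a)\eta .
\]
For fixed $a$, $\delta$ and $\Lambda$, one has $\delta_\lambda\to\delta$ as $\lambda\to1$.
\item If $a=1$, $|\Lambda|=2$, $0<\delta\le1/40$ and $\lambda=1-4\delta$, the family in (a) has slack $\delta$, and $\delta_\lambda\le45\delta$.
\end{enumerate}
\end{lem}

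\begin{proof}
(a) The inclusions in the definition of a tube follow from $[v]\subseteq\B_1$, $[\One-v]\subseteq\B_\infty$ and $a\Z^z\subseteq\mathbb D$. Write $v=\Pi_i\omega$ with $\omega$ a probability vector. The input $u_i=s_i\omega$ is admissible and steers $\Z_i$ into $\Y_i$. The coupling from $\Sigma_j$ acts only on $c_{ij}$. Since $[v]\oplus[\One-v]=\B_\infty$, the $c_{ij}$ factor of the left side of \eqref{eq:margin} is
\begin{equation}\label{eq:room}
\lambda\big(a\Z^z\oplus a\Z^y\oplus\delta(1+\eta)\B_1\big)=\lambda\big(a\B_\infty\oplus(\delta'-\eta)\B_1\big)\subseteq\lambda\mathbb D .
\end{equation}

(b) Let $u=u_i(0)$. The constraints on $u_i(0)$ and $e_i(1)$ give $\|u\|_1\le1$ and $\One^Tu\ge1-\eta>0$. So $\bar u=u_+/\|u_+\|_1$ is a probability vector and
\[
\|\bar u-u\|_1\le(1-\|u_+\|_1)+\|u_+-u\|_1=1-\One^Tu\le\eta .
\]
Put $\pi_i=\Pi_i\bar u$ and $v_i=\Pi_iu$, so that $\|\pi_i-v_i\|_1\le\eta$. From \eqref{eq:test},
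\[
c_{ij}(2)=\lambda^2(v_j-av_i+a\One).
\]
Every $c\in\mathbb D$ satisfies $\sum_\ell(c(\ell)-a)_+\le\delta'$. Therefore
\[
\sum_\ell\big(v_j(\ell)-av_i(\ell)\big)_+\le\lambda^{-2}\delta'+a|\Lambda|(\lambda^{-2}-1).
\]
Replacing $v_i,v_j$ with $\pi_i,\pi_j$ increases the left side by at most $(1+a)\eta$.

(c) Here $\eta=4\delta\le0.1$ and $\delta'\le13.1\delta$. By \eqref{eq:room} and the definition of $T_i(v)$, inclusion \eqref{eq:margin} remains true if $\lambda\eta\B_1$ is added to each of the factors $y_i$, $z_i$, $c_{ij}$ on its left. The corresponding factors of $\X_i$ lie in $3\B_1$, because $\B_\infty\subseteq2\B_1$, and $3\delta\le\lambda\eta$. For the factors $s_i$ and $e_i$ it suffices that $\delta\le\lambda$. This gives \eqref{eq:slack}. Finally, $\lambda^{-2}\le1.25$ and $\lambda^{-2}-1\le2\eta\lambda^{-2}\le10\delta$, so $\delta_\lambda\le(16.4+20+8)\delta\le45\delta$.
\end{proof}

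\subsection{Proof of (iii)}

Choose an integer $q\ge2$ with $\delta+(1+a)M/q<\delta^*(a)$ and let $\Lambda=(1:q)^M$. For all $\lambda$ close enough to one,
\begin{equation}\label{eq:gap}
\delta_\lambda+(1+a)M/q<\delta^*(a).
\end{equation}
For each $b\in\Lambda$, take the test plant on $G$ in which the columns of $\Pi_i$ are the unit vectors of the labels $\ell$ with $\ell_i=b_i$. The unit vector of $b$ lies in every $\Omega_i$, so this plant has tubes with margin $(a,\delta)$. Its data $\DD_i$ depend on $b$ only through $b_i$.

Suppose that a local rule satisfies the constraints up to time $2$ from $x^\circ$ on all these plants. Lemma~\ref{lem:test}-(b) gives probability vectors $\pi_i^b$, supported on $\{\ell:\ell_i=b_i\}$, with $d_a(\pi_j^b,\pi_i^b)\le\delta_\lambda$ for $j\in\NN_i$. The initial state is the same in all plants, so $\pi_i^b$ depends only on $\{b_k\}_{k\in\II_i}$.

Define
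\[
E(b,\ell)=\{k:\ell_k=b_k\},\qquad S(b,\ell)=\{k\in E(b,\ell):E(b,\ell)\subseteq\II_k\}.
\]
If nonempty, $S(b,\ell)$ is a cluster. Let $Q_i$ be the law of $S(b,\ell)$ when $b$ is uniform on $\Lambda$ and then $\ell$ is drawn from $\pi_i^b$. Applying \eqref{eq:div} for each fixed $b$ and averaging, we obtain
\[
Q_j(\EE)\le aQ_i(\EE)+\delta_\lambda
\]
for every family $\EE$ of subsets of $\MM$ and every $j\in\NN_i$.

In the experiment defining $Q_i$ we always have $i\in E(b,\ell)$. For $k\notin\II_i$, the variable $b_k$ is independent of $\ell$, so $k\in E(b,\ell)$ has probability $1/q$. Thus, with probability at least $1-M/q$, we have $E(b,\ell)\subseteq\II_i$ and $S(b,\ell)$ is a cluster containing $i$.

Let $p_i$ be obtained from $Q_i$ by moving the mass of all sets not containing $i$ to the cluster $\{i\}$. Then $p$ is a weighting and $|p_i(\EE)-Q_i(\EE)|\le M/q$ for all $\EE$. Hence $d_a(p_j,p_i)\le\delta_\lambda+(1+a)M/q$ on every arc. By \eqref{eq:gap}, this contradicts \eqref{eq:star}. \qed

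\subsection{Proof of Proposition~\ref{prop:val}}

In (i) and (iii) we consider a weighting attaining $\delta^*=\delta^*(a)$.

(i) Let the path go from $i$ to $k$, and let $\EE$ be the family of clusters containing $i$. No cluster contains both $i$ and $k$, so $p_k(\EE)=0$. Applying \eqref{eq:div} along the path gives
\[
1=p_i(\EE)\le\sigma_r(a)\delta^*+a^{r+1}p_k(\EE)=\sigma_r(a)\delta^*.
\]
On the ring with arcs $i-1\to i$, take the clusters $S_k=\{k-r,\ldots,k\}$ and the weighting $p_i(S_{i+t})=a^t/\sigma_r(a)$, $t\in0:r$. The difference $p_{i-1}(S)-ap_i(S)$ is positive only for $S=S_{i-1}$, where it equals $1/\sigma_r(a)$.

(ii) Put $b=\sqrt a$ and $\nu=D/\sigma_m(b)$. We can assume $\nu<1$, since $d_a\le1$. Define $f_i(k)=\sigma_{2m-\dist(i,k)}(b)$ for $k\in\mathcal B(i,2m)$ and $f_i(k)=0$ otherwise. Let $F_i=\sum_kf_i(k)$. Since $F_i\ge|\mathcal B(i,m)|\sigma_m(b)$, we have $|\mathcal B(i,2m)|\le\nu F_i$. Let $p_i$ be the law of $\mathcal B(k,2m)$ when $k$ is drawn from $f_i/F_i$. This ball is a cluster containing $i$, and $p_i$ is determined by the graph within $\mathcal B(i,4m)$.

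Let $i$ and $j$ be adjacent. The identity $\sigma_t(b)=b\sigma_{t-1}(b)+1$, with $\sigma_{-1}=0$, gives $f_j(k)\le bf_i(k)+1$ for $k\in\mathcal B(j,2m)$. So $f_j(E)\le bf_i(E)+\nu F_j$ for every vertex set $E$. Exchanging $i$ and $j$ and taking $E=\MM$ gives $(1-\nu)F_i\le bF_j$. Combining the two inequalities,
\[
(1-\nu)\frac{f_j(E)}{F_j}\le b^2\frac{f_i(E)}{F_i}+\nu .
\]
As $f_j(E)\le F_j$, it follows from \eqref{eq:div} that $d_a(p_j,p_i)\le2\nu$.

(iii) A cluster $S$ lies in a ball of radius $r$, and hence induces a forest. Root each of its components. Every $j\in S$ has at least $\Delta-1$ adjacent vertices $i$ other than its parent. Each of them is either a child of $j$ or has $p_i(S)=0$, and each vertex is a child at most once. Therefore
\[
\sum_{j\to i}\big(p_j(S)-ap_i(S)\big)_+\ge(\Delta-1-a)\sum_jp_j(S).
\]
Summing over $S$ yields $M\Delta\delta^*\ge(\Delta-1-a)M$. \qed

\section{Proofs of the results of Section~\ref{sec:pnp}}\label{app:neg}

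\subsection{Proof of Theorem~\ref{thm:neg}}

We use two classical inequalities. If the entries of $g$ lie in an interval of length $\omega$ and $\theta$ is a probability vector, then \cite{Hoe}
\begin{equation}\label{eq:hoe}
\ln\sum_\ell\theta(\ell)e^{tg(\ell)}\le t\,\theta^Tg+t^2\omega^2/8 .
\end{equation}
If $\tilde\theta$ is a positive probability vector and $\theta'$ minimizes $\KL(\cdot\|\tilde\theta)$ over a closed convex set $\Theta$ of probability vectors, then \cite{Csi}
\begin{equation}\label{eq:pyt}
\KL(\bar\theta\|\theta')\le\KL(\bar\theta\|\tilde\theta)\qquad\text{for all }\bar\theta\in\Theta .
\end{equation}

Put $\bar\theta_i=(1-\delta/2)\theta_i^*+\delta\One/(2L_i)\in\Theta_i$, and let $\Phi=\sum_i\KL(\bar\theta_i\|\theta_i)$, summed over the subsystems present. Since $\theta_i\in\Theta_i$, each term lies in $[0,\ln(2L/\delta)]$. Thus a plug-in, or a change of one reference vector, raises $\Phi$ by at most $\ln(2L/\delta)$. An unplugging does not raise it. Initially $\Phi=0$, and always $\Phi\ge0$. It therefore suffices to show that each update lowers $\Phi$ by at least $\delta^2/2$.

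Consider an update at $i$, and let $k$ range over $\{i\}\cup\NN_i$. Put $\omega_i=h_{\X_i}(c)$ and $\omega_j=h_{\X_j}(A_{ij}^Tc)$ for $j\in\NN_i$. These numbers are nonnegative and sum to one. By Definition~\ref{def:tube}, the entries of $g_i$ lie in $[0,\omega_i]$ and those of $g_j$ in $[-\omega_j,0]$. Support functions are linear in the mixture weights, so the choice of $c$ and inclusion \eqref{eq:slack} give
\[
\sum_k\theta_k^Tg_k<0,\qquad\sum_k(\theta_k^*)^Tg_k\ge\delta .
\]
Two averages of the entries of $g_k$ differ by at most $\omega_k$. Hence $\bar\theta_k^Tg_k\ge(\theta_k^*)^Tg_k-\delta\omega_k/2$, and $\sum_k\bar\theta_k^Tg_k\ge\delta/2$.

Let $\theta_k'$ be the updated vector. By \eqref{eq:pyt} and \eqref{eq:hoe},
\begin{align*}
\KL(\bar\theta_k\|\theta_k')-\KL(\bar\theta_k\|\theta_k)&\le-2\delta\,\bar\theta_k^Tg_k+\ln\sum_\ell\theta_k(\ell)e^{2\delta g_k(\ell)}\\
&\le2\delta(\theta_k-\bar\theta_k)^Tg_k+\delta^2\omega_k^2/2 .
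\end{align*}
Summing over $k$ and using $\sum_k\omega_k^2\le1$, the change of $\Phi$ is at most $-\delta^2+\delta^2/2$. This proves termination and \eqref{eq:count}. On termination the tubes are compatible by construction.

Finally, \eqref{eq:slack} is preserved when subsystems are deleted. If there are only plug-ins, the reference vectors of the final plant can therefore be used throughout, and $R=0$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Let $(\Z_i,\Y_i)$ be the given tubes. They are also tubes for $\lambda$. For every tube $(\Z,\Y)$ of $\Sigma_i$ we have $\X_i\subseteq\kappa\Z$.

(i) Take $a=1+\varepsilon/2$ and $\delta=\varepsilon/(2\kappa)$. Then $a\Z_j\oplus\delta\X_j\subseteq(1+\varepsilon)\Z_j$. Since $(1+\varepsilon)(\lambda-\varepsilon)\le\lambda$, the tubes have margin $(a,\delta)$ for $\lambda$. The number $b=\sqrt a$ satisfies $b-1\le\varepsilon/4$ and $\ln b\ge\varepsilon/6$. For $m=r/4$ we obtain
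\[
\sigma_m(b)=\frac{b^{m+1}-1}{b-1}\ge\frac{4D\kappa}{\varepsilon}.
\]
So $\delta^*(a)\le\delta$ by Proposition~\ref{prop:val}-(ii), and Theorem~\ref{thm:main} applies.

(ii) Put $t=\varepsilon/5$ and $\delta=t/\kappa$. By John's theorem for symmetric convex bodies, we can choose coordinates in which $\B_2\subseteq\X_i\subseteq\sqrt{\bar n}\,\B_2$. By \cite{Bro}, the nonempty compact convex subsets of $\sqrt{\bar n}\,\B_2$ are covered by at most $\exp(C'\delta^{-(\bar n-1)/2})$ Hausdorff balls of radius $\delta/2$, where $C'$ depends only on $\bar n$. For each ordered pair of these balls that contains a tube of $\Sigma_i$ for $\lambda$, put one such tube in the library. Then $\ln L\le2C'\delta^{-(\bar n-1)/2}$.

The library contains a tube $(\Z_i',\Y_i')$ within Hausdorff distance $\delta$ of $(\Z_i,\Y_i)$ in both components. Since $\delta\B_2\subseteq\delta\X_i\subseteq t\Z_i\cap t\Z_i'$,
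\[
\Y_i'\subseteq\Y_i\oplus t\Z_i,\qquad\Z_i'\subseteq(1+t)\Z_i,\qquad\Z_i\subseteq(1+t)\Z_i'.
\]
For the primed tubes, the left side of \eqref{eq:slack} is therefore contained in
\[
\big(2t+(1+2t)(\lambda-\varepsilon)\big)\Z_i\subseteq(\lambda-t)\Z_i\subseteq(\lambda-t)(1+t)\Z_i'\subseteq\lambda\Z_i'.
\]
They have slack $\delta$, and Theorem~\ref{thm:neg} with $P=M$ and $R=0$ gives the bound. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

We use the test plants of Lemma~\ref{lem:test}-(c). For $\xi\in[-1,1]$ write $v(\xi)=((1+\xi)/2,(1-\xi)/2)$. Since $d_1(v(\xi),v(\xi'))=|\xi-\xi'|/2$, the vectors $\pi_i=v(\xi_i)$ produced by admissible trajectories satisfy
\begin{equation}\label{eq:step}
|\xi_j-\xi_i|\le90\delta,\qquad j\in\NN_i .
\end{equation}

(i) Take two complete binary trees of depth $m$ with a common root. Orient the first towards the root and the second away from it. There are $4K-3$ vertices. Call $o_1,\ldots,o_K$ the leaves of the second tree.

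Every other vertex carries the Cartesian product of $K$ test subsystems, called layers, each with $\Pi$ equal to the $2\times2$ identity. Layer $k$ is coupled to layer $k$ of the predecessors. Its library consists of the $2K$ tubes $\prod_kT_i(v(\chi_k))$, where $\chi$ ranges over the columns of a $K\times K$ Hadamard matrix $H$ and their negatives.

The vertex $o_k$ carries a single test subsystem, coupled to layer $k$ of its parent. Its matrix $\Pi$ is the single column $v(\xi_k^*)$, where $\xi_k^*=\pm1/\sqrt K$ has a sign to be chosen. Its library is the single tube $T_{o_k}(v(\xi_k^*))$.

For every choice of signs, $\|\xi^*\|_2=1$. So $\xi^*=H\beta$ with $\|\beta\|_2=1/\sqrt K$, and hence $\|\beta\|_1\le1$. Thus $\xi^*$ is a convex combination of the columns of $H$ and their negatives, and $\prod_kT_i(v(\xi_k^*))$ is a library mixture. By Lemma~\ref{lem:test}-(c), applied to each layer, the final plant has mixtures with slack $\delta$.

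First plug in all vertices except the $o_k$, predecessors first. Then plug in $o_1,\ldots,o_K$. If the scheme fails at some stage, choose the remaining signs arbitrarily. Otherwise, just before $o_k$ is added, each of the $2K-1$ vertices $i$ of the first tree has a number $\xi_i$ in layer $k$, determined by the first input of its controller at $x_i^\circ$. Choose the sign of $\xi_k^*$ so that $\xi_i\xi_k^*\le0$ for at least $K$ of these vertices.

Each such vertex reaches $o_k$ by a path of at most $2m$ arcs, and $\pi_{o_k}=v(\xi_k^*)$. After the plug-in, \eqref{eq:step} therefore requires
\[
|\xi_i-\xi_k^*|\le180m\delta=0.9/\sqrt K,
\]
so $\xi_i\xi_k^*>0$. Hence at least $K$ controllers have been changed. Summing over $k$ gives $K^2$ retunings.

(ii) Use only the first tree, with one layer and the library $\{T_i(v(1)),T_i(v(-1))\}$. Each subsystem has order at most $10$. The last plug-in is a successor of the root whose matrix $\Pi$ is the single column $v(\xi^*)$, $\xi^*=\pm1$, and whose library is the corresponding tube. For either sign, the tubes $T_i(v(\xi^*))$ have slack $\delta$. Choose the sign so that $\xi_i\xi^*\le0$ at $2^m$ or more vertices of the tree. After the plug-in, \eqref{eq:step} requires $|\xi_i-\xi^*|\le90(m+1)\delta=0.9$, so all these vertices are retuned. \qed

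\end{document}
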